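\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Sharp Partial Identification of Treatment Effects\\ via Differential Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study what a second treatment reveals about the average and conditional average effects of a first treatment when both depend on an unmeasured confounder. Chen, Zhang, Wang and Small (2023) showed that, under monotonicity conditions, these effects lie between the differential effect and an inverse probability weighting estimand. Under the same conditions, we determine the identified sets exactly for any integrable outcome. The weighting endpoint is always attained. The differential effect is attained if and only if two trimmed-mean inequalities hold. Otherwise it is replaced by a strictly tighter endpoint, found by solving a monotone scalar equation. The new interval can determine the sign of the effect when the earlier one does not, and it can be a single point when the earlier one has positive length. Every value in it is generated by a confounder with at most four levels. We also characterize the testable implications of the model and the cases of point identification.

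\section{Introduction}

\subsection{Background: Bounds from a Second Treatment}

An unmeasured confounder $U$ generally prevents point identification of the average treatment effect (ATE) and the conditional average treatment effect (CATE) of a binary treatment $Z_1$. Suppose a second binary treatment $Z_2$ is recorded that has no effect on the outcome. If $U$ also influences $Z_2$, then $Z_2$ is not a valid instrumental variable (IV), but it still carries information. Rosenbaum (2006) proposed comparing subjects who took only $Z_1$ with subjects who took only $Z_2$. This contrast is called the differential effect.

Chen et al.\ (2023) turned the comparison into a bound. They assume that $U$ acts monotonically on the outcome and on $Z_1$, and that it acts more strongly on $Z_2$ than on $Z_1$. Their Theorem 1 places the treatment effect between the differential effect $\mu_1$ and the inverse probability weighting (IPW) estimand $\mu_2$ that adjusts for $Z_2$. It leaves open whether every value between $\mu_1$ and $\mu_2$ is compatible with the data and the assumptions.

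\subsection{Motivating Example: a Binary Outcome}\label{sec:motiv}

Consider a population with a binary outcome $Y$, no covariates, and the following observed law.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(Z_1,Z_2)$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\
\midrule
Probability of the cell & 0.40 & 0.10 & 0.10 & 0.40\\
Mean of $Y$ in the cell & 0.15 & 0.10 & 0.20 & 0.65\\
\bottomrule
\end{tabular}
\end{center}
Here $[\mu_1,\mu_2]=[-0.1,0.2]$, which leaves the sign of the effect undecided. We will see that the values allowed by the same assumptions form exactly the interval $[0.1,0.2]$. Two thirds of the earlier interval can be discarded, and the effect is positive.

\subsection{Our Contribution: the Exact Identified Set}

Theorem \ref{thm:main} gives the identified sets of the CATE and the ATE in the model of Chen et al.\ (2023). One endpoint of the set for the CATE is $\mu_2$. The other is a new quantity $\mu^*$, lying between $\mu_1$ and $\mu_2$, that depends on the outcome distributions in the four treatment cells and not only on their means. The outcome need not be bounded or discrete, and the scalar confounder may have any distribution. Since the sets are exact, they cannot be narrowed without further assumptions.

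The main difficulty is that the two arms share one confounder. The outcomes of untreated subjects restrict how $U$ can drive the treatments, and so they restrict the mean outcome under treatment. The arms therefore cannot be bounded one at a time. We reduce their interaction to a system of three equations, and we show that a single four-class population attains the new endpoints in both arms.

We also give necessary and sufficient conditions for the earlier interval to be sharp (Corollary \ref{cor:old}) and for point identification (Corollary \ref{cor:point}). A simpler closed-form bound improves on $\mu_1$ whenever $\mu^*$ does, and it remains valid for certain vector confounders (Proposition \ref{prop:closed}).

\subsection{Related Work and Outline}

The closest work is Chen et al.\ (2023). The model and the validity of $\mu_1$ and $\mu_2$ as bounds are theirs, and their covariance argument builds on VanderWeele (2008). We know of no earlier sharpness result or tighter bound for this model. Related monotonicity conditions are used by Ogburn and VanderWeele (2012), Pe\~na (2020) and Zhang and Lee (2024) to show that adjusting for a proxy of a confounder reduces bias. Under other assumptions, bounds have been derived from monotone or imperfect instruments (Manski and Pepper, 2000; Ban and K\'edagni, 2022; Olivas-Martinez and Tchetgen Tchetgen, 2026) and from proxies (Ghassami et al., 2023).

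Two of our tools have well-known precedents. Bounding the mean of a mixture component by trimmed means goes back to Horowitz and Manski (1995); see also Lee (2009), and Huber and Mellace (2015), who test instrument validity this way. Integrals of the pointwise maximum of two densities appear in the instrumental inequality (Pearl, 1995; Kitagawa, 2021). We use such maxima on the latent scale, where the stochastic ordering in Lemma \ref{lem:envelope} is the main new step.

Section \ref{sec:settings} states the model. Section \ref{sec:id} gives the identified sets, their consequences and an algorithm. Section \ref{sec:examples} contains numerical examples, and Section \ref{sec:disc} concludes. All proofs are in the supplementary material.

\section{Settings and Preliminary Assumptions}\label{sec:settings}

We observe covariates $X$, treatments $Z_1,Z_2\in\{0,1\}$ and the outcome $Y=Y(Z_1)$. The potential outcomes $Y(0),Y(1)$ are integrable, and $U$ is an unobserved real variable. Write
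\[
\theta_i(x)=\E[Y(i)\mid X=x],\qquad \tau(x)=\theta_1(x)-\theta_0(x),\qquad \tau=\E[\tau(X)].
\]
We usually condition on $X=x$ and omit $x$. \emph{Cell} $ij$ is the event $\{Z_1=i,Z_2=j\}$. It has probability $p_{ij}$, and in it $Y$ has law $F_{ij}$, quantile function $Q_{ij}$ and mean $m_{ij}$. A dot denotes summation over an index, so $p_{1\cdot}=p_{10}+p_{11}$. We suppose throughout that $\E\int|y|\,dF_{ij}(y\mid X)<\infty$ for each cell. The latent functions are
\begin{gather*}
g_i(u)=\E[Y(i)\mid U=u],\qquad \pi_{ij}(u)=\PP(Z_1=i,Z_2=j\mid U=u),\\
e_j(u)=\PP(Z_1=1\mid Z_2=j,U=u).
\end{gather*}
The following six assumptions are those of Chen et al.\ (2023), with their numbering.

\begin{assumption}[Unconfoundedness]
$\{Y(1),Y(0)\}\indep Z_1\mid X,Z_2,U$.
\end{assumption}
\begin{assumption}[Exclusion Restriction]
$\E[Y(i)\mid Z_2,X,U]=\E[Y(i)\mid X,U]$ for $i=0,1$.
\end{assumption}
\begin{assumption}[Positivity]
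All four probabilities $p_{ij}$ are positive at each $x$.
\end{assumption}
\begin{assumption}
At each $x$, the functions $g_0$ and $g_1$ are monotone in a common direction.
\end{assumption}
\begin{assumption}
At each $x$, the functions $e_0$ and $e_1$ are monotone in a common direction.
\end{assumption}
\begin{assumption}
At each $x$, the function $\pi_{01}$ is monotone in the direction of Assumption 5, and $\pi_{10}$ is monotone in the opposite direction.
\end{assumption}

Monotonicity refers to suitable versions of these functions. Chen et al.\ state Assumption 4 for $\E[Y\mid Z_1=i,U=u]$. This is the same condition, because the other assumptions imply $\E[Y\mid Z_1,Z_2,U]=g_{Z_1}(U)$ and $0<\PP(Z_1=1\mid U)<1$ (see Lemma \ref{lem:basic}). Like them, we require the directions to agree across arms. We also allow the directions to change with $x$.

A \emph{compatible model} is a law of $(Y(0),Y(1),Z_1,Z_2,X,U)$ that satisfies Assumptions 1--6 and reproduces the observed law. The \emph{identified set} of a parameter is its range over compatible models. For a parameter at a fixed $x$, these definitions are applied to the conditional laws given $X=x$.

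\section{Identification of Treatment Effects}\label{sec:id}

\subsection{Sharp Bounds on Treatment Effects}

Put $\Delta_i=m_{i1}-m_{i0}$ and $\bar\theta_i=p_{\cdot0}m_{i0}+p_{\cdot1}m_{i1}$. The conditional differential effect and the conditional IPW estimand are
\[
\mu_1=m_{10}-m_{01},\qquad \mu_2=\bar\theta_1-\bar\theta_0 .
\]
We define the new endpoint when $\Delta_0,\Delta_1\ge0$. If $\Delta_0,\Delta_1\le0$ and they are not both zero, we apply the definitions to $-Y$ and change the signs of the resulting $\theta_0^*$, $\theta_1^*$ and $\mu^*$.

For $0<v\le1$, the means of the lowest and highest fractions $v$ of cell $ij$ are
\[
T^-_{ij}(v)=\frac1v\int_0^vQ_{ij}(t)\,dt,\qquad T^+_{ij}(v)=\frac1v\int_{1-v}^1Q_{ij}(t)\,dt .
\]
For $k\ge0$, with $\sup\emptyset=0$, define the \emph{overlap functions}
\begin{equation}\label{eq:overlap}
\begin{split}
O_1(k)&=\sup\Big\{0<o\le\min(kp_{10},p_{11}):\ T^+_{10}\Big(\frac{o}{kp_{10}}\Big)\ge T^-_{11}\Big(\frac{o}{p_{11}}\Big)\Big\},\\
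O_0(k)&=\sup\Big\{0<o\le\min(kp_{01},p_{00}):\ T^-_{01}\Big(\frac{o}{kp_{01}}\Big)\le T^+_{00}\Big(\frac{o}{p_{00}}\Big)\Big\}.
\end{split}
\end{equation}
These measure how much of the two cells of an arm can share the same values of $U$. Consider the system
\begin{equation}\label{eq:system}
\begin{gathered}
(a+c)\Big(1-\frac{p_{10}}a\Big)+O_1\Big(\frac ca\Big)=p_{11},\qquad
(b+c)\Big(1-\frac{p_{01}}b\Big)+O_0\Big(\frac cb\Big)=p_{00},\\
a+b+c=1 .
\end{gathered}
\end{equation}
By Lemma \ref{lem:system}, it has at most one solution with $a,b,c>0$. Let $(a^*,b^*,c^*)$ be that solution if it exists, and the boundary solution $(p_{1\cdot},p_{0\cdot},0)$ otherwise. Set $h_1=1-p_{10}/a^*$ and $h_0=1-p_{01}/b^*$, which are non-negative, and define
\begin{equation}\label{eq:endpoint}
\begin{split}
\theta_1^*&=m_{10}+h_1\Big\{T^+_{11}\Big(\frac{(1-b^*)h_1}{p_{11}}\Big)-m_{10}\Big\},\\
\theta_0^*&=m_{01}-h_0\Big\{m_{01}-T^-_{00}\Big(\frac{(1-a^*)h_0}{p_{00}}\Big)\Big\},\qquad
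\mu^*=\theta_1^*-\theta_0^* .
\end{split}
\end{equation}
A term multiplied by $h_i=0$ is read as zero.

\begin{theorem}[Sharp Identification of Treatment Effects]\label{thm:main}
Let the observed law satisfy Assumption 3. A compatible model exists if and only if $\Delta_0(X)\Delta_1(X)\ge0$ almost surely. In that case the following hold.
\begin{itemize}
\item[(a)] If $\Delta_0(x),\Delta_1(x)\ge0$, then $\mu_1(x)\le\mu^*(x)\le\mu_2(x)$, and the identified set of $\tau(x)$ is
\[
[\mu^*(x),\ \mu_2(x)].
\]
The identified sets of $\theta_1(x)$ and $\theta_0(x)$ are $[\theta_1^*,\bar\theta_1]$ and $[\bar\theta_0,\theta_0^*]$. If $\Delta_0(x),\Delta_1(x)\le0$, the inequalities and the order of the endpoints are reversed.
\item[(b)] The identified set of $\tau$ is
\[
\big[\ \E\min\{\mu^*(X),\mu_2(X)\},\ \ \E\max\{\mu^*(X),\mu_2(X)\}\ \big].
\]
\item[(c)] Every point of these sets is attained by a compatible model with $U\in\{1,2,3,4\}$.
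\end{itemize}
\end{theorem}

Appendices I and II contain the proof. If the directions in Assumptions 4--6 are required to be the same for all $x$, compatibility requires one weak sign for $\Delta_0(X)$ and $\Delta_1(X)$ almost surely, and (a)--(c) are unchanged.

The population that attains $\mu^*$ explains the formula. From its lowest class to its highest, the vector $(\pi_{00},\pi_{10},\pi_{01},\pi_{11})$ equals
\[
(1-a^*,a^*,0,0),\qquad(c^*,a^*,b^*,0),\qquad(0,a^*,b^*,c^*),\qquad(0,0,b^*,1-b^*).
\]
The lowest class has size $h_0$ and the highest has size $h_1$. Cell $10$ is representative of everyone outside the highest class, and that class receives the largest outcomes of cell $11$. This gives $\theta_1^*$, and $\theta_0^*$ arises symmetrically. When $c^*=0$, the endpoint $\mu^*$ reduces to $\E[Y\mid Z_1=1]-\E[Y\mid Z_1=0]$.

\subsection{Comparison with the Differential Effect and Point Identification}\label{sec:conseq}

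In this subsection we fix $x$ and take $\Delta_0,\Delta_1\ge0$. Let $\rho=p_{11}/(p_{00}+p_{11})$ and $t_+=\max(t,0)$. Recall that a random vector is \emph{associated} if any two coordinatewise non-decreasing functions of it have non-negative covariance whenever that covariance exists. Scalar variables and vectors with independent components are associated (Esary et al., 1967).

\begin{proposition}[A Closed-Form Bound]\label{prop:closed}
Let Assumptions 1--3 hold for a vector $U$ that is associated given $X=x$. If $g_0$, $g_1$, $\pi_{01}$ and $-\pi_{10}$ are coordinatewise non-decreasing, then
\[
\tau(x)\ge\mu_1+\frac{p_{11}}{1-p_{01}}\{m_{11}-T^+_{10}(\rho)\}_++\frac{p_{00}}{1-p_{10}}\{T^-_{01}(1-\rho)-m_{00}\}_+ .
\]
\end{proposition}

This bound can be weaker than $\mu^*$, but it detects exactly when $\mu_1$ can be improved.

\begin{corollary}[Sharpness of the Differential Effect]\label{cor:old}
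The identified set of $\tau(x)$ equals $[\mu_1,\mu_2]$ if and only if $T^+_{10}(\rho)\ge m_{11}$ and $T^-_{01}(1-\rho)\le m_{00}$.
\end{corollary}

At the other extreme, the interval can collapse. Call arm $i$ \emph{separated} if a draw from $F_{i0}$ is almost surely smaller than an independent draw from $F_{i1}$.

\begin{corollary}[Point Identification]\label{cor:point}
The effect $\tau(x)$ is point identified if and only if either $\Delta_0=\Delta_1=0$, or both arms are separated and $p_{00}p_{11}\ge p_{10}p_{01}$.
\end{corollary}

The attaining populations have some latent cell probabilities equal to zero, which Assumption 3 permits. Forbidding such zeros does not move the endpoints in many standard cases, including Gaussian outcomes and binary outcomes with $0<m_{ij}<1$.

\begin{proposition}[Latent Positivity]\label{prop:positive}
Suppose that, for each $i$, the laws $F_{i0}$ and $F_{i1}$ are non-degenerate and their supports have the same convex hull. Then the values of $\tau(x)$ in compatible models with finitely many classes and all $\pi_{ij}(u)>0$ are dense in $[\mu^*,\mu_2]$.
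\end{proposition}

These four results are proved in Appendix III.

\subsection{Computation of the Bounds}

Lemma \ref{lem:system} and the monotonicity of trimmed means justify the following nested bisections.

\medskip
\noindent\textbf{Algorithm 1. (Sharp Endpoint for the CATE)}
\begin{itemize}
\item[1.] Evaluate $O_1(k)$ and $O_0(k)$ by bisection on $o$ in \eqref{eq:overlap}.
\item[2.] For a given $c$, solve the first two equations of \eqref{eq:system} separately for $a(c)\in[p_{10},p_{1\cdot}]$ and $b(c)\in[p_{01},p_{0\cdot}]$. Their left sides increase strictly in $a$ and $b$.
\item[3.] Find $c^*$ as the right endpoint of the interval $\{c\ge0:a(c)+b(c)+c\le1\}$. Substitute $a^*=a(c^*)$ and $b^*=b(c^*)$ in \eqref{eq:endpoint}.
\end{itemize}
For a binary outcome, $T^+_{ij}(v)=\min(1,m_{ij}/v)$ and $T^-_{ij}(v)=\{1-(1-m_{ij})/v\}_+$. Step 1 is then explicit:
\begin{equation}\label{eq:binary}
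\begin{split}
O_1(k)&=\min\{kp_{10},\ p_{11},\ kp_{10}m_{10}+p_{11}(1-m_{11})\},\\
O_0(k)&=\min\{kp_{01},\ p_{00},\ kp_{01}(1-m_{01})+p_{00}m_{00}\}.
\end{split}
\end{equation}

\section{Numerical Examples}\label{sec:examples}

\subsection{Binary and Continuous Outcomes}

For the law in Section \ref{sec:motiv}, formula \eqref{eq:binary} shows that $(a^*,b^*,c^*)=(9,7,54)/70$ solves \eqref{eq:system}, with $O_1(6)=0.2$ and $O_0(54/7)=0.4$. Hence $h_1=2/9$, $h_0=0$, $\theta_1^*=0.3$ and $\theta_0^*=0.2$. The identified set is $[0.1,0.2]$.

Now keep the same cell probabilities, and let $F_{ij}$ be uniform on an interval of length one centered at $m_{ij}$. Then
\[
O_i(k)=\min\Big\{\frac k{10},\ \frac25,\ \frac{4k(1-\Delta_i)_+}{5(4+k)}\Big\}.
\]
When $\Delta_0=\Delta_1=\Delta>0$, the earlier interval has length $\Delta$. The table gives the fraction of it that remains, rounded to three decimals.
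\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\Delta$ & $\le1/4$ & $7/18$ & $17/32$ & $19/28$ & $5/6$ & $\ge1$\\
\midrule
$a^*=b^*$ & $1/10$ & $1/9$ & $1/8$ & $1/7$ & $1/6$ & $1/5$\\
$(\mu_2-\mu^*)/(\mu_2-\mu_1)$ & 1 & 0.600 & 0.388 & 0.242 & 0.120 & 0\\
\bottomrule
\end{tabular}
\end{center}
This family also shows how the arms interact. Fix $m_{10}=0$ and $m_{11}=1$. If $\Delta_0=0$, then $(a^*,b^*)=(0.18,0.1)$ and the identified set of $\theta_1$ is $[4/9,1/2]$. If $\Delta_0=1$, it is $\{1/2\}$. Only the outcomes of untreated subjects differ between the two cases.

\subsection{Implication for the Study of Smoking and Cadmium}

In the application of Chen et al.\ (2023), $Z_1$ is smoking, $Z_2$ is past use of hard drugs, and $Y$ is blood cadmium. They report 1780 subjects in cell $00$ and 149 in cell $11$. A covariate stratum with this ratio has $\rho\approx0.077$. If $\Delta_0,\Delta_1\ge0$ there, Corollary \ref{cor:old} gives a simple check. Remove the highest $7.7\%$ of cadmium values among non-smoking past drug users. If the remaining mean still exceeds the mean of non-smokers who never used drugs, the differential effect is not sharp. We have not reanalyzed the individual records.

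\section{Discussion: Summary and Extension}\label{sec:disc}

We have found the identified sets of the ATE and CATE under the monotone differential effect model. The IPW estimand is always one endpoint for the CATE. The other is the differential effect plus a correction governed by the overlap of outcomes within each arm. The only observable restriction beyond positivity is that $\Delta_0$ and $\Delta_1$ do not have opposite signs, so any further check of Assumption 6 needs additional variables or modeling assumptions.

Our results concern population quantities. Confidence intervals for $\mu^*$ would have to account for the non-differentiability visible in \eqref{eq:binary}, and we do not develop them here. For vector confounders we have proved only the bound in Proposition \ref{prop:closed}, and the exact identified set remains open.

\section*{Supplementary Material}

Appendix I proves that the bounds are valid. Appendix II constructs the attaining models and completes the proof of Theorem \ref{thm:main}. Appendix III proves the results of Section \ref{sec:conseq}.

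\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ban, K. and K\'edagni, D. (2022). Nonparametric bounds on treatment effects with imperfect instruments. \emph{Econometrics Journal}, 25:477--493.
\item Chen, K., Zhang, J., Wang, B., and Small, D. S. (2023). A differential effect approach to partial identification of treatment effects. arXiv:2303.06332.
\item Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38:1466--1474.
\item Ghassami, A., Zhang, Y., Shpitser, I., and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.
\item Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63:281--302.
\item Huber, M. and Mellace, G. (2015). Testing instrument validity for LATE identification based on inequality moment constraints. \emph{Review of Economics and Statistics}, 97:398--411.
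\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{Journal of Econometrics}, 225:231--253.
\item Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76:1071--1102.
\item Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: With an application to the returns to schooling. \emph{Econometrica}, 68:997--1010.
\item Ogburn, E. L. and VanderWeele, T. J. (2012). On the nondifferential misclassification of a binary confounder. \emph{Epidemiology}, 23:433--439.
\item Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.
\item Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In \emph{Uncertainty in Artificial Intelligence 11}, 435--443.
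\item Pe\~na, J. M. (2020). On the monotonicity of a nondifferentially mismeasured binary confounder. arXiv:2005.13245.
\item Rosenbaum, P. R. (2006). Differential effects and generic biases in observational studies. \emph{Biometrika}, 93:573--586.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439.
\item VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. \emph{Biometrics}, 64:702--706.
\item Zhang, J. and Lee, J. (2024). A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928.
\end{list}}

\newpage
\begin{center}
\Large Supplementary Materials for ``Sharp Partial Identification of Treatment Effects via Differential Effects''
\end{center}

\section*{Appendix I: Justification of the Bounds}

Fix $x$. Assumptions 1 and 2 give
\begin{equation}\label{eq:reg}
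\E[Y\mid Z_1,Z_2,U]=g_{Z_1}(U).
\end{equation}
Call a compatible model \emph{increasing} if $g_0,g_1,e_0,e_1,\pi_{01}$ are non-decreasing and $\pi_{10}$ is non-increasing. Any model becomes increasing after changing the sign of $U$, of the outcomes, or of both, if necessary. This appendix concerns increasing models.

We may take $U$ uniform on $(0,1)$. To see this, form its randomized probability integral transform $V$ with an independent randomizer. Then $V$ is uniform, $U$ is a non-decreasing function of $V$, and $V$ is independent of the other variables given $U$. Replacing $U$ by $V$ therefore preserves the assumptions. Integrals without limits are over $(0,1)$.

We also use the \emph{reflection}
\[
(Z_1,Z_2,U,Y(1),Y(0))\mapsto(1-Z_1,1-Z_2,1-U,-Y(0),-Y(1)).
\]
It preserves increasing models. It exchanges $(O_1,a^*,h_1,\Delta_1)$ with $(O_0,b^*,h_0,\Delta_0)$, and $(\theta_1,\theta_1^*,\bar\theta_1)$ with $-(\theta_0,\theta_0^*,\bar\theta_0)$. Statements about arm 0 thus follow from those about arm 1.

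\begin{lemma}\label{lem:basic}
In an increasing model, $\pi_{00}$ is non-increasing, $\pi_{11}$ is non-decreasing, and $0<\pi_{1\cdot}<1$. Moreover,
\[
m_{10}\le\theta_1\le\bar\theta_1\le m_{11},\qquad m_{00}\le\bar\theta_0\le\theta_0\le m_{01}.
\]
\end{lemma}

\begin{proof}
First, $\pi_{00}(u)>0$ implies $\pi_{10}(u)>0$. Otherwise $e_0(u)=0$, so $\pi_{10}$ vanishes below $u$ by monotonicity of $e_0$, and above $u$ by its own monotonicity. This contradicts $p_{10}>0$. On the initial interval where $\pi_{10}>0$, the function $\pi_{00}=\pi_{10}(1/e_0-1)$ is a product of non-negative non-increasing functions. Beyond that interval it is zero. So $\pi_{00}$ is non-increasing, and by reflection $\pi_{11}$ is non-decreasing.

If $\pi_{1\cdot}(u)=0$, then $\pi_{00}(u)=0$ and $\pi_{01}(u)=1$. Then $\pi_{11}$ vanishes below $u$ by its own monotonicity, and above $u$ because $\pi_{01}=1$ there. This contradicts $p_{11}>0$. Reflection gives $\pi_{0\cdot}>0$.

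The bounds on $\theta_i$ are those of Chen et al.\ (2023), and we recall the argument. Chebyshev's covariance inequality gives $m_{10}=\int g_1\pi_{10}/p_{10}\le\theta_1$. Applied given $Z_2=j$, it gives
\[
m_{1j}=\frac{\E[g_1(U)e_j(U)\mid Z_2=j]}{\E[e_j(U)\mid Z_2=j]}\ge\E[g_1(U)\mid Z_2=j].
\]
Averaging over $j$ yields $\theta_1\le\bar\theta_1$. Finally, $m_{10}\le\bar\theta_1$ forces $\Delta_1\ge0$, so $\bar\theta_1\le m_{11}$.
\end{proof}

The next lemma is the usual trimming inequality.

\begin{lemma}\label{lem:trim}
If $0\le f\le\pi_{ij}$ and $\int f=vp_{ij}>0$, then $T^-_{ij}(v)\le\int g_if/\int f\le T^+_{ij}(v)$. Consequently, the latent overlap functions
\[
\tilde O_1(k)=\int\min(k\pi_{10},\pi_{11}),\qquad \tilde O_0(k)=\int\min(k\pi_{01},\pi_{00})
\]
satisfy $\tilde O_i\le O_i$.
\end{lemma}

\begin{proof}
The case $v=1$ is immediate. For $v<1$, put $\omega=f(U)/\pi_{ij}(U)\in[0,1]$ on cell $ij$. Then $\E[\omega\mid ij]=v$, and $\int g_if=p_{ij}\E[Y\omega\mid ij]$ by \eqref{eq:reg}. With $q=Q_{ij}(1-v)$, we have $Y\omega\le q\omega+(Y-q)_+$, and the right side has mean $vT^+_{ij}(v)$ in the cell. The lower bound is symmetric.

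Now let $f=\min(k\pi_{10},\pi_{11})$ have integral $o>0$. Apply the first part to $f$ in cell $11$ and to $f/k$ in cell $10$. This gives $T^-_{11}(o/p_{11})\le\int g_1f/o\le T^+_{10}(o/(kp_{10}))$, so $o\le O_1(k)$.
\end{proof}

Call a pair of non-negative functions $(O_1,O_0)$ on $[0,\infty)$ \emph{regular} if each $O_i(k)$ is non-decreasing, each $O_i(k)/k$ is non-increasing for $k>0$, and
\[
O_1(k)\le\min(kp_{10},p_{11}),\qquad O_0(k)\le\min(kp_{01},p_{00}).
\]
The latent pair is clearly regular. So is the observed pair \eqref{eq:overlap}. Indeed, $T^+_{ij}$ is non-increasing and $T^-_{ij}$ is non-decreasing. Hence, for $0<k<k'$, a value $o$ feasible at $k$ is feasible at $k'$, and if $o$ is feasible at $k'$ then $ok/k'$ is feasible at $k$.

\begin{lemma}\label{lem:system}
For any regular pair, let $\Phi_1(a,c)$ and $\Phi_0(b,c)$ be the left sides minus the right sides of the first two equations in \eqref{eq:system}.
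\begin{itemize}
\item[(i)] For $c\ge0$, the function $\Phi_1(\cdot,c)$ is strictly increasing on $(0,\infty)$ and has a zero $a(c)\in[p_{10},p_{1\cdot}]$. This zero is continuous and non-increasing in $c$, and equals $p_{1\cdot}$ exactly when $c=0$. The analogous statements hold for $\Phi_0$ and its zero $b(c)$.
\item[(ii)] The set $\{c\ge0:a(c)+b(c)+c\le1\}$ is an interval $[0,\hat c]$. The triple $(\hat a,\hat b,\hat c)=(a(\hat c),b(\hat c),\hat c)$ solves \eqref{eq:system}, and no other triple of positive numbers does. We call it the triple of the pair.
\item[(iii)] With $k=\hat c/\hat a$, we have $kp_{10}-O_1(k)=p_{0\cdot}-\hat b$. This number is positive if $\hat c>0$.
\item[(iv)] If $\hat c=0$, then
\[
\frac{p_{11}+\sup_{k>0}O_1(k)/k}{p_{1\cdot}}+\frac{p_{00}+\sup_{k>0}O_0(k)/k}{p_{0\cdot}}\le1 .
\]
\item[(v)] Passing to a pointwise larger regular pair cannot increase $\hat a$ or $\hat b$, and cannot decrease $\hat c$.
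\end{itemize}
\end{lemma}

\begin{proof}
Put $R_1(k)=kp_{10}-O_1(k)$ and $R_0(k)=kp_{01}-O_0(k)$. Regularity gives $0\le O_1(k')-O_1(k)\le(k'-k)p_{10}$ for $k<k'$. Thus $R_1$ is continuous, non-negative and non-decreasing. The ratio $R_1(k)/k$ is also non-decreasing. The same holds for $R_0$. We have
\begin{equation}\label{eq:Phi}
\Phi_1(a,c)=a+c-p_{1\cdot}-R_1(c/a).
\end{equation}
So $\Phi_1$ is continuous, and it increases in $a$ with slope at least one. Its original form shows that it is non-decreasing in $c$ when $a\ge p_{10}$, and that
\[
\Phi_1(p_{10},c)\le0,\qquad \Phi_1(p_{1\cdot},c)=cp_{11}/p_{1\cdot}+O_1(c/p_{1\cdot}).
\]
These facts prove (i). At any solution of \eqref{eq:system} we have $a+c=1-b$, so \eqref{eq:Phi} gives $R_1(c/a)=p_{0\cdot}-b$. By (i) this is positive if $c>0$. This will give (iii), and likewise $R_0(c/b)>0$ at a positive solution.

For $c>0$, write $k_1=c/a(c)$ and $k_0=c/b(c)$, both increasing in $c$. By \eqref{eq:Phi} and its counterpart,
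\begin{equation}\label{eq:H}
\frac{a(c)+b(c)+c-1}{c}=\frac1{a(c)}\,\frac{R_1(k_1)}{k_1}+\frac1{b(c)}\,\frac{R_0(k_0)}{k_0}-1 .
\end{equation}
All four factors on the right are non-negative and non-decreasing in $c$, and the left side is positive for $c\ge1$. Hence the set in (ii) is an interval $[0,\hat c]$. Equality holds at $\hat c$ by continuity. If there were two positive roots, all four factors would be positive at both, and each would take the same value at both. Then $a$ and $b$ would agree at the two roots, and so would $c=1-a-b$. This proves (ii) and (iii).

If $\hat c=0$, then \eqref{eq:H} is positive for all $c>0$. Letting $c\downarrow0$ gives (iv). Finally, a larger pair has larger $\Phi_1$ and $\Phi_0$, hence smaller functions $a(\cdot)$ and $b(\cdot)$, hence a larger $\hat c$. Since these functions are non-increasing, (v) follows.
\end{proof}

In particular, $(a^*,b^*,c^*)$ is the triple of the observed pair. We now prove the key inequality for the latent pair.

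\begin{lemma}\label{lem:envelope}
In an increasing model, let $(a,b,c)$ be the triple of $(\tilde O_1,\tilde O_0)$. Then
\[
w_1=\max\Big\{\frac{\pi_{10}}a,\ \frac{\pi_{1\cdot}}{1-b}\Big\}
\]
is a probability density on $(0,1)$, and $\int gw_1\le\int g$ for every integrable non-decreasing $g$.
\end{lemma}

\begin{proof}
For the moment let $a,b>0$ and $c\ge0$ be any numbers with sum one. Define $w_1$ as above, and put $w_0=\max\{\pi_{01}/b,\ \pi_{0\cdot}/(1-a)\}$. Then
\begin{equation}\label{eq:w}
w_1=\frac{\pi_{10}}a+\frac{\{\pi_{11}-(c/a)\pi_{10}\}_+}{1-b},\qquad
w_0=\frac{\pi_{01}}b+\frac{\{\pi_{00}-(c/b)\pi_{01}\}_+}{1-a}.
\end{equation}
With $\Phi_1$ and $\Phi_0$ formed from the latent pair, integration gives
\begin{equation}\label{eq:mass}
\int w_1=1-\frac{\Phi_1(a,c)}{1-b},\qquad \int w_0=1-\frac{\Phi_0(b,c)}{1-a}.
\end{equation}
The expressions in braces in \eqref{eq:w} are monotone by Lemma \ref{lem:basic}. So there are $t_1,t_0\in[0,1]$ with
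\[
w_1=\begin{cases}\pi_{10}/a&\text{on }(0,t_1),\\ \pi_{1\cdot}/(1-b)&\text{on }(t_1,1),\end{cases}
\qquad
w_0=\begin{cases}\pi_{0\cdot}/(1-a)&\text{on }(0,t_0),\\ \pi_{01}/b&\text{on }(t_0,1).\end{cases}
\]
Define
\[
A(t)=\int_0^t(\pi_{10}-a),\qquad B(t)=\int_t^1(\pi_{01}-b).
\]
Both are concave, and $A(0)=B(1)=0$.

\emph{Step 1.} We claim that if $c>0$, $\int w_1\ge1$ and $\int w_0\ge1$, then
\begin{equation}\label{eq:AB}
\max\{A(t),B(t)\}\ge0\qquad\text{for all }t\in[0,1].
\end{equation}
The two integral conditions can be written as
\begin{equation}\label{eq:two}
\frac{1-b}aA(t_1)\ge\int_{t_1}^1(\pi_{0\cdot}-b),\qquad
\frac{1-a}bB(t_0)\ge\int_0^{t_0}(\pi_{1\cdot}-a).
\end{equation}

Suppose first that $t_0\le t_1$. Put $\xi=\min\{0,A(t_1)\}$ and $\eta=\min\{0,B(t_0)\}$. The right sides of \eqref{eq:two} are at least $B(t_1)$ and $A(t_0)$, respectively. By concavity, $B(t_1)\ge\eta$ and $A(t_0)\ge\xi$. Since $\xi,\eta\le0$, it follows that
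\[
\frac{1-b}a\,\xi\ge\eta,\qquad \frac{1-a}b\,\eta\ge\xi .
\]
Because $(1-a)(1-b)=ab+c>ab$, these inequalities force $\xi=\eta=0$. Thus $A\ge0$ on $[0,t_1]$ and $B\ge0$ on $[t_0,1]$. These intervals cover $[0,1]$.

Suppose next that $t_1<t_0$. Now \eqref{eq:two} implies
\begin{equation}\label{eq:two2}
\frac{1-b}aA(t_1)\ge B(t_0)+\int_{t_1}^{t_0}(\pi_{0\cdot}-b),\qquad
\frac{1-a}bB(t_0)\ge A(t_1)+\int_{t_1}^{t_0}(\pi_{1\cdot}-a).
\end{equation}
Adding these and dividing by $c$ gives
\begin{equation}\label{eq:gap}
A(t_1)/a+B(t_0)/b\ge t_0-t_1 .
\end{equation}
The first inequality in \eqref{eq:two2} and \eqref{eq:gap} yield
\[
\frac{1-b}aA(t_1)\ge B(t_0)-b(t_0-t_1)\ge-\frac baA(t_1),
\]
so $A(t_1)\ge0$. Symmetrically, $B(t_0)\ge0$. Concavity then gives \eqref{eq:AB} outside $(t_1,t_0)$. For $t\in(t_1,t_0)$, the non-negativity of $\pi_{10}$ and $\pi_{01}$ and \eqref{eq:gap} give
\[
\frac{A(t)}a+\frac{B(t)}b\ge\frac{A(t_1)}a-(t-t_1)+\frac{B(t_0)}b-(t_0-t)\ge0 .
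\]
This proves the claim.

\emph{Step 2.} From now on $(a,b,c)$ is the triple of the latent pair, where $c$ may be zero. Take $c_n\downarrow c$ with $c_n>c$, and put $a_n=a(c_n)$ and $b_n=1-a_n-c_n$. By Lemma \ref{lem:system}, $(a_n,b_n)\to(a,b)$, and $0<b_n<b(c_n)$ for large $n$. By \eqref{eq:mass}, Step 1 applies to $(a_n,b_n,c_n)$. Passing to the limit proves \eqref{eq:AB} for $(a,b,c)$.

\emph{Step 3.} By \eqref{eq:mass}, $\int w_1=1$. We show that $\int_0^tw_1\ge t$ for every $t$. If $A(t)\ge0$, this follows from $w_1\ge\pi_{10}/a$. If $A(t)<0$, then $\pi_{10}<a$ on $(t,1)$ by monotonicity. Put $t'=\max(t,t_1)$. Then $w_1\le1$ on $(t,t')$. Also $A(t')<0$, so $B(t')\ge0$ by \eqref{eq:AB}. Therefore
\[
\int_t^1w_1\le(t'-t)+\int_{t'}^1\frac{1-\pi_{01}}{1-b}=(1-t)-\frac{B(t')}{1-b}\le1-t .
\]
The bounded density $w_1$ is thus stochastically smaller than the uniform density, which proves the lemma.
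\end{proof}

We need another expression for $\theta_1^*$. Put $k^*=c^*/a^*$, $o^*=O_1(k^*)$ and $\kappa^*=o^*/p_{11}$. If $o^*>0$, let $\alpha^*=o^*/(k^*p_{10})$ and $y^*=T^-_{11}(\kappa^*)$. If $o^*=0$, let $\alpha^*=0$ and $y^*=m_{10}$. In both cases set $G^*=o^*(y^*-m_{10})$.

\begin{lemma}\label{lem:star}
Suppose $\Delta_0,\Delta_1\ge0$. Then $\alpha^*<1$ and $m_{10}\le y^*\le m_{11}$. If $o^*>0$, then $y^*\le T^+_{10}(\alpha^*)$, with equality when $\kappa^*<1$. Finally,
\begin{equation}\label{eq:G}
\theta_1^*-m_{10}=\frac{p_{11}\Delta_1-G^*}{1-b^*}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The first assertions are trivial if $o^*=0$. If $o^*>0$, then $c^*>0$, and Lemma \ref{lem:system}(iii) gives $\alpha^*<1$. Trimmed means are continuous on $(0,1]$, so the supremum in \eqref{eq:overlap} is attained and $y^*\le T^+_{10}(\alpha^*)$. If $\kappa^*<1$, strict inequality would allow a larger $o$. Hence in that case $y^*=T^+_{10}(\alpha^*)\ge m_{10}$. If $\kappa^*=1$, then $y^*=m_{11}\ge m_{10}$. In both cases $y^*=T^-_{11}(\kappa^*)\le m_{11}$.

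By \eqref{eq:system}, $(1-b^*)h_1=p_{11}(1-\kappa^*)$. Also $(1-\kappa^*)T^+_{11}(1-\kappa^*)=m_{11}-\kappa^*y^*$. Substitution in \eqref{eq:endpoint} gives the identity in \eqref{eq:G}. Its sign follows from $o^*\le p_{11}$ and $0\le y^*-m_{10}\le\Delta_1$.
\end{proof}

\begin{proposition}\label{prop:valid}
Every increasing model satisfies $\theta_1\ge\theta_1^*$ and $\theta_0\le\theta_0^*$.
\end{proposition}

\begin{proof}
By reflection it suffices to treat $\theta_1$. If $\kappa^*=1$, then $\theta_1^*=m_{10}$ and Lemma \ref{lem:basic} applies. So assume $\kappa^*<1$.

Let $(a,b,c)$ be the triple of the latent pair. Put
\[
k=c/a,\qquad f=\min(k\pi_{10},\pi_{11}),\qquad o=\int f,\qquad G=\int(g_1-m_{10})f .
\]
Lemmas \ref{lem:trim} and \ref{lem:system}(v) give $a\ge a^*$, $b\ge b^*$ and $c\le c^*$. Hence $k\le k^*$ and $o\le O_1(k)\le o^*$. Since $\int(g_1-m_{10})\pi_{10}=0$, Lemma \ref{lem:envelope} and \eqref{eq:w} give
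\begin{equation}\label{eq:low}
\theta_1-m_{10}\ge\int(g_1-m_{10})w_1=\frac{p_{11}\Delta_1-G}{1-b}.
\end{equation}

We claim that $G\le G^*$. If $o=0$, then $G=0\le G^*$. Otherwise $c>0$ and $o^*>0$. Put $\alpha=o/(kp_{10})$. Lemma \ref{lem:system}(iii) gives $kp_{10}(1-\alpha)=p_{0\cdot}-b>0$. By Lemma \ref{lem:trim} and the identity $\alpha T^+_{10}(\alpha)+(1-\alpha)T^-_{10}(1-\alpha)=m_{10}$,
\[
G\le o\{T^+_{10}(\alpha)-m_{10}\}=(p_{0\cdot}-b)\{m_{10}-T^-_{10}(1-\alpha)\}.
\]
By Lemma \ref{lem:star} and the same identities,
\[
G^*=o^*\{T^+_{10}(\alpha^*)-m_{10}\}=(p_{0\cdot}-b^*)\{m_{10}-T^-_{10}(1-\alpha^*)\}.
\]
All factors are non-negative. If $\alpha\ge\alpha^*$, compare the expressions involving $T^+_{10}$ and use $o\le o^*$. If $\alpha<\alpha^*$, compare those involving $T^-_{10}$ and use $b\ge b^*$. In each case $G\le G^*$.

Finally, $p_{11}\Delta_1-G\ge p_{11}\Delta_1-G^*\ge0$ and $0<1-b\le1-b^*$. So \eqref{eq:low} and \eqref{eq:G} give $\theta_1\ge\theta_1^*$.
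\end{proof}

\section*{Appendix II: Justification of Sharpness}

\begin{proposition}\label{prop:construct}
Fix $x$ with $\Delta_0,\Delta_1\ge0$. There are increasing compatible models $\mathcal M_\lambda$, $0\le\lambda\le1$, with $U\in\{1,2,3,4\}$, along which $(\theta_0,\theta_1)$ moves continuously from $(\bar\theta_0,\bar\theta_1)$ at $\lambda=0$ to $(\theta_0^*,\theta_1^*)$ at $\lambda=1$. In each of them, $\E|Y(i)|\le5M_i$, where $M_i=\sum_j\int_{\mathbb R}|y|\,dF_{ij}$.
\end{proposition}

\begin{proof}
Write $(a,b,c)=(a^*,b^*,c^*)$.

\emph{Class sizes.} If $c>0$, let $n_1=O_1(c/a)/c$ and $n_0=O_0(c/b)/c$. Adding Lemma \ref{lem:system}(iii) to its reflection gives $n_0+n_1=p_{10}/a+p_{01}/b-1$. If $c=0$, let $n_0=n_1=(1-h_0-h_1)/2$, which is non-negative by Lemma \ref{lem:system}(iv). In both cases $h_0+n_0+n_1+h_1=1$, $cn_1=o^*$, and
\begin{equation}\label{eq:sizes}
\begin{aligned}
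p_{00}&=(1-a)h_0+cn_0,&\qquad p_{10}&=a(h_0+n_0+n_1),\\
p_{11}&=(1-b)h_1+cn_1,& p_{01}&=b(n_0+n_1+h_1).
\end{aligned}
\end{equation}
In particular, $h_0+n_0>0$ and $h_1+n_1>0$.

\emph{Treatments.} Define
\[
r_\lambda=\frac{p_{10}-\lambda an_1}{p_{00}+\lambda bn_0},\qquad
s_\lambda=\frac{p_{01}-\lambda bn_0}{p_{11}+\lambda an_1}.
\]
Both are non-increasing in $\lambda$. By \eqref{eq:sizes}, $r_1=a/(1-a)$ and $s_1=b/(1-b)$. Give $(U,Z_1,Z_2)$ the following joint probabilities.
\[
\begin{array}{c|cccc}
U&00&10&01&11\\ \hline
1&p_{00}-\lambda cn_0&r_\lambda(p_{00}-\lambda cn_0)&0&0\\
2&\lambda cn_0&r_\lambda\lambda(b+c)n_0&\lambda bn_0&0\\
3&0&\lambda an_1&s_\lambda\lambda(a+c)n_1&\lambda cn_1\\
4&0&0&s_\lambda(p_{11}-\lambda cn_1)&p_{11}-\lambda cn_1
\end{array}
\]
The entries are non-negative, and the columns sum to the $p_{ij}$. Discard any empty class. Every remaining class contains both treated and untreated subjects.

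In classes 1 and 2, $\pi_{10}=r_\lambda/(1+r_\lambda)\ge a$. In class 3, $\pi_{10}=a/\{(1-b)(1+s_\lambda)\}\le a$. In class 4, $\pi_{10}=0$. So $\pi_{10}$ is non-increasing. Next, $e_0$ equals $r_\lambda/(1+r_\lambda)$ in class 1, is at least that in class 2, and equals one in class 3. Class 4 has no mass at $Z_2=0$, and we take $e_0=1$ there. So $e_0$ is non-decreasing. By symmetry, $\pi_{01}$ and $e_1$ are non-decreasing. Assumptions 5 and 6 hold.

\emph{Outcomes.} We describe arm 1; arm 0 is its reflection. If $o^*=0$, put $F'_{1j}=F_{1j}$. In this case class 3 has no mass in cell $11$. If $o^*>0$, let $V$ be uniform on $(0,1)$, and let $F'_{11}$ be the law of $Q_{11}(\kappa^*V)$. It has mean $y^*$. Let $F'_{10}$ be the mixture of $F_{10}$ and the law of $Q_{10}(1-\alpha^*V)$ that has mean $y^*$. This mixture exists by Lemma \ref{lem:star}. As measures, $\alpha^*F'_{10}\le F_{10}$ and $\kappa^*F'_{11}\le F_{11}$. Hence
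\[
F''_{10}=\frac{F_{10}-\lambda\alpha^*F'_{10}}{1-\lambda\alpha^*},\qquad
F''_{11}=\frac{F_{11}-\lambda\kappa^*F'_{11}}{1-\lambda\kappa^*}
\]
are probability laws. If $\lambda\kappa^*=1$, class 4 is empty and $F''_{11}$ is not needed.

Assign $F''_{10}$ to cell $10$ in classes 1 and 2, $F'_{1j}$ to cell $1j$ in class 3, and $F''_{11}$ to cell $11$ in class 4. This reproduces $F_{10}$ and $F_{11}$. That is trivial if $o^*=0$, and otherwise class 3 holds the fractions $\lambda\alpha^*$ of cell $10$ and $\lambda\kappa^*$ of cell $11$. Within each class, the treated cells of positive mass have a common mean $g_1(u)$. Since $m_{10}\le y^*\le m_{11}$,
\[
g_1(1)=g_1(2)\le m_{10}\le g_1(3)=y^*\le m_{11}\le g_1(4).
\]

Given $U=u$ and $Z_2=j$, draw $Y(0)$, $Y(1)$ and $Z_1$ independently, with $Z_1$ following the table. Give $Y(i)$ the law assigned to cell $ij$ in class $u$ if that entry has positive mass. Otherwise use the law of the other cell of arm $i$ in that class. Assumptions 1, 2 and 4 hold, and the observed law is reproduced.

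\emph{The value of $\theta_1$.} Cell $10$ makes up the fraction $r_\lambda/(1+r_\lambda)$ of each of classes 1 and 2. Treated subjects make up the fraction $1/(1+s_\lambda)$ of each of classes 3 and 4. Therefore
\[
\theta_1=(1+1/r_\lambda)(p_{10}m_{10}-\lambda an_1y^*)+(1+s_\lambda)(p_{11}m_{11}+\lambda an_1y^*).
\]
This is continuous in $\lambda$, and it equals $\bar\theta_1$ at $\lambda=0$. At $\lambda=1$ it equals
\[
(1-h_1)m_{10}+\frac{p_{11}m_{11}-o^*y^*}{1-b}=m_{10}+\frac{p_{11}\Delta_1-G^*}{1-b}=\theta_1^*,
\]
where we used $(1-b)h_1=p_{11}-o^*$ and \eqref{eq:G}.

\emph{Integrability.} Classes 1 and 2 have total mass at most $(p_{10}-\lambda an_1)/a\le1-\lambda\alpha^*$, because $a\ge p_{10}$. Class 4 has mass at most $1-\lambda\kappa^*$, because $s_\lambda\le p_{01}/p_{11}$. Each of these two groups thus contributes at most $M_1$ to $\E|Y(1)|$. The law $F'_{10}$ is stochastically at least $F_{10}$, the law $F'_{11}$ is stochastically at most $F_{11}$, and both have means bounded by $M_1$ in absolute value. The identities $|y|=y+2(-y)_+=2y_+-y$ show that their absolute first moments are at most $3M_1$. Hence $\E|Y(1)|\le5M_1$.
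\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a compatible model at $x$, and orient $U$ so that the direction in Assumption 5 is non-decreasing. If $g_0$ and $g_1$ are non-decreasing, Lemma \ref{lem:basic} gives $\Delta_0,\Delta_1\ge0$. Otherwise the same lemma, applied to $-Y$, gives $\Delta_0,\Delta_1\le0$. So the sign condition is necessary.

Suppose $\Delta_0,\Delta_1\ge0$. If one of them is positive, the oriented model must be increasing. Lemma \ref{lem:basic} and Proposition \ref{prop:valid} then give
\[
\theta_1\in[\theta_1^*,\bar\theta_1],\qquad \theta_0\in[\bar\theta_0,\theta_0^*],\qquad \tau(x)\in[\mu^*,\mu_2].
\]
If both are zero, Lemma \ref{lem:basic} gives $\theta_i=\bar\theta_i$ in every compatible model. This includes $\mathcal M_1$, so $\theta_i^*=\bar\theta_i$ and the same inclusions hold. By Proposition \ref{prop:construct} and the intermediate value theorem, every point of each interval is attained with at most four classes. The inequality $\mu_1\le\mu^*$ follows from \eqref{eq:G} and its reflection. Applying all this to $-Y$ completes (a).

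The construction is measurable in $x$. Indeed, $O_i(k)$, $a(c)$, $b(c)$ and $c^*$ are endpoints of intervals defined by measurable conditions, so they can be written as suprema over rationals. The remaining steps are explicit in these numbers and the conditional quantile functions. For $t\in[0,1]$, use $\mathcal M_t$ where $\Delta_0(x),\Delta_1(x)\ge0$. Elsewhere use the model $\mathcal M_{1-t}$ built for $-Y$, with the sign of the outcomes restored. By the moment bound in Proposition \ref{prop:construct}, this defines a compatible model with integrable potential outcomes. So the sign condition is sufficient.

The CATE in this model is continuous in $t$ and bounded in absolute value by $|\mu_1(x)|+|\mu_2(x)|$. By dominated convergence, the ATE moves continuously from the upper endpoint in (b) at $t=0$ to the lower endpoint at $t=1$. By (a), no compatible model has an ATE outside that interval. This proves (b) and (c). If the $\Delta_i(x)$ have one weak sign for all $x$, the same construction, applied throughout to $Y$ or throughout to $-Y$, has directions that do not depend on $x$. This proves the remark after the theorem.
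\end{proof}

\section*{Appendix III: Justification of the Results in Section \ref{sec:conseq}}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
For any integrable, coordinatewise non-decreasing function $\psi$ of $U$, association gives $\E[\psi\mid10]\le\E\psi\le\E[\psi\mid01]$. Let $q=Q_{10}(1-\rho)$ and $\phi=(g_1(U)-q)_+$. Both $\phi$ and $g_1(U)-\phi$ are non-decreasing, so
\[
\theta_1-m_{10}\ge\E\phi-\E[\phi\mid10]\ge0 .
\]
Since $\phi\ge0$, we also have $\E\phi\ge p_{10}\E[\phi\mid10]+p_{11}\E[\phi\mid11]+p_{01}\E\phi$. Rearranging gives
\[
(1-p_{01})\{\E\phi-\E[\phi\mid10]\}\ge p_{11}\E[\phi\mid11]-(p_{00}+p_{11})\E[\phi\mid10].
\]
By \eqref{eq:reg} and Jensen's inequality, $\E[\phi\mid11]\ge m_{11}-q$ and
\[
\E[\phi\mid10]\le\E[(Y-q)_+\mid10]=\rho\{T^+_{10}(\rho)-q\}.
\]
Hence $\theta_1-m_{10}\ge p_{11}\{m_{11}-T^+_{10}(\rho)\}_+/(1-p_{01})$. Add the reflected inequality for $m_{01}-\theta_0$.
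\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
If either inequality fails, Proposition \ref{prop:closed} applied to $\mathcal M_1$ gives $\mu^*>\mu_1$. If both hold, take $(a,b,c)=(p_{10},p_{01},p_{00}+p_{11})$. By \eqref{eq:overlap}, $O_1(c/a)=p_{11}$ and $O_0(c/b)=p_{00}$. This triple is therefore the positive solution of \eqref{eq:system}. It has $h_0=h_1=0$, so $\mu^*=\mu_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
If $\Delta_0=\Delta_1=0$, then $\mu_1=\mu_2$. Otherwise assume $\Delta_1>0$, by reflection, and use the notation of Proposition \ref{prop:construct}.

We first show that $\mu^*=\mu_2$ if and only if $n_0=n_1=0$. If $n_0=n_1=0$, then $\theta_0$ and $\theta_1$ do not vary with $\lambda$. For the converse, put
\[
y_L=\frac{p_{10}m_{10}-an_1y^*}{p_{10}-an_1}\le m_{10},\qquad
y_H=\frac{p_{11}m_{11}+an_1y^*}{p_{11}+an_1}\le m_{11}.
\]
These are the means of $Y(1)$ over classes 1--2 and classes 3--4 of $\mathcal M_1$. Splitting $\theta_1^*$ over the four cells gives
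\[
\bar\theta_1-\theta_1^*=p_{00}(m_{10}-y_L)+bn_0(m_{11}-y_L)+b(n_1+h_1)(m_{11}-y_H).
\]
Each term is non-negative. If $n_0>0$, the second is positive. If $n_1>0$, the first or third is positive, since $y^*$ cannot equal both $m_{10}$ and $m_{11}$. As $\theta_0^*\ge\bar\theta_0$, either case gives $\mu^*<\mu_2$.

Next, $n_0=n_1=0$ if and only if $O_0\equiv O_1\equiv0$ and $p_{00}p_{11}\ge p_{10}p_{01}$. Suppose $n_0=n_1=0$. Then \eqref{eq:sizes} gives $p_{00}p_{11}-p_{10}p_{01}=ch_0h_1\ge0$. If $c>0$, each $O_i$ vanishes at a positive argument, hence everywhere by regularity. If $c=0$, then $p_{00}/p_{0\cdot}+p_{11}/p_{1\cdot}=h_0+h_1=1$, and Lemma \ref{lem:system}(iv) gives $O_i\equiv0$. The converse is immediate if $c>0$. If $c=0$, the inequality $p_{00}p_{11}\ge p_{10}p_{01}$ says that $h_0+h_1\ge1$, so $n_0=n_1=0$.

It remains to show that $O_1\equiv0$ exactly when arm 1 is separated. If it is separated, then $T^+_{10}(\alpha)<T^-_{11}(\kappa)$ for all $\alpha,\kappa\in(0,1]$, so $O_1\equiv0$. If it is not, some $q$ has $\alpha=F_{10}([q,\infty))>0$ and $\kappa=F_{11}((-\infty,q])>0$. Then $T^+_{10}(\alpha)\ge q\ge T^-_{11}(\kappa)$, so $O_1(k)>0$ at $k=\kappa p_{11}/(\alpha p_{10})$. Arm 0 follows by reflection.
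\end{proof}

For the last proof we use the following theorem of Strassen (1965). Suppose two integrable laws $\nu$ and $F$ on $\mathbb R$ have equal means, and $\int_{\mathbb R}(y-t)_+\,d\nu\le\int_{\mathbb R}(y-t)_+\,dF$ for all $t$. Then there are variables $S\sim\nu$ and $Y\sim F$ with $\E[Y\mid S]=S$.

\begin{proof}[Proof of Proposition \ref{prop:positive}]
It suffices to approximate the effect in $\mathcal M_\lambda$ for each $\lambda<1$. Classes 1 and 4 are then non-empty. For $0<\epsilon<1$, draw a new class $U_\epsilon$ from $U$ using the kernel $K(u,v)\propto\epsilon^{|u-v|}$ on the non-empty classes. The $p_{ij}$ are unchanged, and all cell probabilities given $U_\epsilon$ are positive.

In $\mathcal M_\lambda$, list the laws of $U$ in cell $00$, in cell $10$, in the whole population, in cell $01$ and in cell $11$. By Assumptions 5 and 6, consecutive mass functions $f,f'$ in this list satisfy $f(u)f'(v)\ge f(v)f'(u)$ for $u<v$. The $2\times2$ minors of $K$ are non-negative, so the Cauchy--Binet formula shows that these inequalities persist for $U_\epsilon$ (Karlin, 1968). Hence $U_\epsilon$ satisfies Assumptions 5 and 6.

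We now assign outcomes in arm 1; arm 0 is symmetric. If $\Delta_1=0$, use $F_{1j}$ for cell $1j$ in every class. If $\Delta_1>0$, choose constants $\beta_\epsilon$ and $\gamma_\epsilon$ so that $g^\epsilon=\beta_\epsilon+\gamma_\epsilon g_1$ satisfies $\E[g^\epsilon(U_\epsilon)\mid1j]=m_{1j}$ for $j=0,1$. The determinant of these two linear equations tends to $\Delta_1$ as $\epsilon\to0$. So they are solvable for small $\epsilon$, with $\beta_\epsilon\to0$ and $\gamma_\epsilon\to1$. In particular, $g^\epsilon$ is non-decreasing.

Let $J$ be the interior of the common convex hull of the supports of $F_{10}$ and $F_{11}$. Since $F''_{1j}\ge(1-\lambda)F_{1j}$, the law $F''_{1j}$ has the same support as $F_{1j}$. Thus $g_1(1)$ and $g_1(4)$ lie in $J$. Also $F''_{1j}$ has mass on both sides of each $t\in J$, so Jensen's inequality is strict:
\[
\E[(g_1(U)-t)_+\mid1j]<\int_{\mathbb R}(y-t)_+\,dF_{1j},\qquad t\in J .
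\]
Choose a compact interval $J'\subset J$ whose interior contains the range of $g_1$. The difference between the two sides is continuous, so it is bounded away from zero on $J'$. For small $\epsilon$, the range of $g^\epsilon$ lies in $J'$, and the inequality holds on $J'$ with $g^\epsilon(U_\epsilon)$ in place of $g_1(U)$. For $t\notin J'$, the new left side equals $0$ or $m_{1j}-t$, so the weak inequality is automatic.

Strassen's theorem now gives outcome laws for each class and cell that have means $g^\epsilon(u)$ and reproduce $F_{1j}$. Define potential outcomes from them as in Proposition \ref{prop:construct}. The resulting model is compatible, and its effect converges to that of $\mathcal M_\lambda$ as $\epsilon\to0$.
\end{proof}

\end{document}
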